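# The Error of the Random Energy Approximation for Quadratic Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buhmann, Dumazert, Gronskiy and Szpankowski found that the free energy of Lawler's Quadratic Assignment Problem (QAP) of size $n$ agrees with that of the Random Energy Model (REM) up to $o(n\log n)$. We determine how far this agreement extends. We treat the Lawler, Koopmans–Beckmann and symmetric QAP, with i.i.d. entries from arbitrary fixed nondegenerate sub-Gaussian laws. After an explicit correction for skewness, the REM formula has error at most $n^{5/12+o(1)}$ at and above the critical temperature. At every fixed lower temperature it overestimates the expected log-partition function by $\sqrt n\exp(-(\tau+o(1))\sqrt{\log n})$. The constant $\tau\in(1,2)$ is defined by the norm of a Hankel operator, and it is the same for all three problems and all entry laws. We deduce four-term expansions of the expected optimal cost and of the expected maximal overlap of two independent random graphs of fixed density. For Lawler's QAP we also find the lower-order terms of the generalization capacity.

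*Keywords:* Free energy, Random energy model, Quadratic assignment, Graph alignment, Posterior agreement

## 1. Introduction

### 1.1. Overview

A random optimization problem with many weakly correlated solutions is often analyzed as if their costs were independent, that is, as an instance of the REM of Derrida (1981). Buhmann, Dumazert, Gronskiy and Szpankowski (2018), cited below as BDGS, obtained the leading term of the free energy of Lawler's QAP in this form. They used it to compute the expected log-posterior agreement, and they conjectured a similar formula for the ordinary QAP. We ask at which order the dependence between solutions becomes visible.

The asymptotic study of the random QAP began with the discovery that all solutions have the same cost to first order (Burkard and Fincke, 1985; Frenk et al., 1985; Szpankowski, 1995). The advantage of the optimum has order $n^{3/2}\sqrt{\log n}$ (Rhee, 1991). For the overlap of two random graphs $G(n,p)$, Ma et al. (2015) found the order of the advantage. Du et al. (2023) found its leading constant for $\sqrt{\log n/n}\ll p\ll1$, among other regimes. At this precision the QAP cannot be distinguished from a REM.

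The distinction comes from a planted matching problem that describes the neighborhood of a good solution. Ding et al. (2021) analyzed planted matchings through long alternating cycles with controlled partial sums, and we borrow this viewpoint. For Gaussian weights, Dai et al. (2023) showed that the number of recovery errors jumps to $n^{1/2+o(1)}$ at the threshold of exact recovery. The QAP turns out to lie inside the critical window of that jump.

### 1.2. Notation and setting

Solutions are permutations $\pi\in\mathbf S_n$, and $m=n!$. The cost $R(\pi)$ is a sum of $N$ terms. As in BDGS, we set

$$Z=\sum_\pi e^{-\beta R(\pi)},\qquad \beta=\widehat\beta\sqrt{\log m/N},\qquad \widehat\beta\ge0 .$$

Let $|\pi|$ be the number of points moved by $\pi$, and put

$$z(\pi)=|\pi|/n,\qquad q(\pi)=(1-z(\pi))^2,\qquad u_0=\sqrt{2\log m},\qquad d(t)=\sqrt n\,e^{-t\sqrt{\log n}}.$$

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The symbol $\widetilde O$ hides a fixed power of $\log n$. Positive constants $c,C$ may change from line to line.

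### 1.3. Contributions and structure of this paper

Our main contribution is a lower bound on the error of the REM formula in the frozen phase, together with a matching upper bound. The results are stated in Section 2. Theorem 1 is proved in three stages: for a planted linear problem (Section 3), for Gaussian weights (Section 4), and for general weights (Section 5). Section 6 derives the other theorems, and Section 7 lists open questions. The proofs do not rely on the theorems of BDGS.

## 2. Main Results

### 2.1. Three quadratic assignment problems

**Lawler QAP.** The cost is $R(\pi)=\sum_{i,j}Q_{i,j,\pi(i),\pi(j)}$, and $N=n^2$. We denote by $\mu$, $\sigma^2$ and $\chi$ the mean, variance and skewness (standardized third moment) of an entry of $Q$.

**Koopmans–Beckmann QAP.** The cost is $R(\pi)=\sum_{i,j}V_{ij}D_{\pi(i)\pi(j)}$, and $N=n^2$. Here we set $\mu=\mu_V\mu_D$, $\sigma=\sigma_V\sigma_D$ and $\chi=\chi_V\chi_D$.

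**Symmetric QAP.** This is the previous problem with symmetric matrices, a sum over $i<j$, and $N=\binom n2$.

**Common Theorem Setting.** *We consider any of these three problems. The entries of each array (those above the diagonal, in the symmetric case) are i.i.d., and $V$ and $D$ are independent. The entry laws are sub-Gaussian, have positive variance, and do not depend on $n$.*

### 2.2. Free energy, optimal cost and posterior agreement

Put $b=\widehat\beta\sigma/\sqrt2$, so that the REM freezes at $b=1$. Let $f(b)=1+b^2$ for $b\le1$ and $f(b)=2b$ for $b\ge1$. Define $\Delta_n(b)$ by

$$\phi_n(b):=\mathbb E\log Z+\beta\mu N=f(b)\log m-\frac{\chi\min(b,b^3)}{6\sqrt N}(2\log m)^{3/2}-\Delta_n(b).\tag{1}$$

The first two terms use only the law of a single cost. For Lawler's QAP they result, up to $O(\log^2n)$, from expanding the bound $\mathbb E\log Z\le x^{-1}\log(m\,\mathbb Ee^{-x\beta R})$ at $x=\min(1,1/b)$. Theorem 3 of BDGS says that $\Delta_n=o(n\log n)$ for that problem.

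To describe $\Delta_n$, consider the operator

$$(K_th)(x)=\int_0^\infty\varphi(x+y-t)h(y)\,dy\quad\text{on }L^2(0,\infty),\qquad \kappa(t)=\|K_t\|.$$

It is self-adjoint and Hilbert–Schmidt, with a positive kernel. By Jentzsch's theorem, $\kappa(t)$ is a simple eigenvalue with a positive eigenfunction, and all other eigenvalues have smaller modulus. A translation turns $K_t$ into the kernel $\varphi(x+y)$ on $(-t/2,\infty)$, so $\kappa$ is continuous and strictly increasing. The Hilbert–Schmidt norm gives $\kappa(1)^2\le\frac1{2\sqrt\pi}+\frac1{4\pi}<e^{-1}$. The test function $e^{-x/2}$ gives $\kappa(2)\ge\frac32e^{-7/8}>e^{-1/2}$. Hence there is a unique $\tau\in(1,2)$ with

$$\kappa(\tau)^2=1/e.\tag{2}$$

**Theorem 1.** *In the Common Theorem Setting, $\Delta_n(b)=\widetilde O(n^{5/12})$ uniformly for $0\le b\le1$. Uniformly for $b$ in compact subsets of $(1,\infty)$,*

$$\Delta_n(b)=\sqrt n\,\exp\big(-(\tau+o(1))\sqrt{\log n}\big).$$

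**Theorem 2.** *In the Common Theorem Setting,*

$$\mathbb E\min_\pi R(\pi)=\mu N-\sigma\sqrt{2N\log n!}+\frac{\sigma\chi}3\log n!+n\,e^{-(\tau+o(1))\sqrt{\log n}}.$$

*In particular, fix $p\in(0,1)$ and take two independent graphs $G(n,p)$. The maximal number of common edges over all vertex bijections has expectation*

$$p^2\binom n2+p(1-p)\sqrt{n(n-1)\log n!}+\frac{(1-2p)^2}3\log n!-n\,e^{-(\tau+o(1))\sqrt{\log n}}.$$

Next, let $Q'=Q+\delta Q'$ and $Q''=Q+\delta Q''$ be two noisy instances of Lawler's QAP, with Gibbs distributions $p'_\beta$ and $p''_\beta$. The generalization capacity of Buhmann (2010) is

$$I=\sup_{\beta\ge0}\ \mathbb E\log\Big(m\sum_\pi p'_\beta(\pi)p''_\beta(\pi)\Big).$$

**Theorem 3.** *Let $Q,\delta Q',\delta Q''$ be independent arrays as in the Common Theorem Setting. Suppose the two noise arrays have the same centered law, with variance $\gamma^2\sigma^2>0$. Let $\chi_1$ and $\chi_2$ be the skewnesses of the entries of $Q'$ and $Q'+Q''$, and put $b_*=(2+\gamma^2)/(1+\gamma^2)$. Then*

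$$I=\frac{\log m}{1+\gamma^2}+\frac{2\chi_1(b_*/2)^{3/2}-\chi_2b_*}{6n}(2\log m)^{3/2}-\sqrt n\,e^{-(\tau+o(1))\sqrt{\log n}}.$$

### 2.3. Discussion of the results

First, the theorems give the limit of possible improvement. Once skewness is included, the REM formula is accurate to $o(\sqrt n)$ for the frozen free energy and to $o(n)$ for the optimal cost. Neither bound can be lowered by a power of $n$, for any admissible entry law.

Second, the leading term for the Koopmans–Beckmann QAP has the form proposed in Conjecture 1 of BDGS. The coefficient is $\alpha=\sigma_V\sigma_D/\sqrt{\operatorname{Var}(V_{11}D_{11})}$. It is at most one, whereas the conjecture is stated with $\alpha\ge1$.

Third, (2) has an informal explanation. Take a solution whose cost equals the REM prediction for the optimum. There are about $n^j$ ways to move $j$ of its points, and each is an improvement with probability about $m^{-j/n}\approx(e/n)^j$. The powers of $n$ cancel, but the factor $e$ from Stirling's formula survives. If we admit only moves whose pieces are each available in at least $d(t)$ copies, the growth rate falls from $e$ to $e\kappa(t)^2$. So about $d(\tau)$ disjoint improvements exist, and the first moment overcounts good solutions accordingly.

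## 3. Proof of Theorem 1: A Planted Linear Assignment Problem

Let $s=s_n>0$ satisfy $ne^{-s^2}\to e$. Then $e^{s^2/2-ts}\asymp d(t)$ for fixed $t$. Let $g_{ij}$ be i.i.d. standard normal, and let $L(\pi)=\sum_ig_{i\pi(i)}$.

In the complete directed graph, attach $x_i=g_{ii}+s$ to vertex $i$ and $y_{ij}=g_{ij}-s$ to arc $ij$. The *loss* $A$ of a subgraph is the sum of its $x$'s minus the sum of its $y$'s. We identify a permutation with the union of its nontrivial cycles, so that

$$A(\pi)=2s|\pi|-L(\pi)+L(\mathrm{id}).\tag{3}$$

Under a reference measure $\widetilde{\mathbb P}$, let all $x_i$ and $y_{ij}$ be i.i.d. standard normal. On a subgraph carrying $h$ variables,

$$d\mathbb P/d\widetilde{\mathbb P}=e^{sA-hs^2/2}.\tag{4}$$

Fix $t$ and write $\kappa=\kappa(t)$. Along a directed path, list the variables as $(\zeta_1,\zeta_2,\dots)=(x_{i_1},y_{i_1i_2},x_{i_2},\dots)$. Define a walk and its survival event by

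$$S_r=\zeta_r+t-S_{r-1},\qquad \Omega_r=\{S_1,\dots,S_r\ge0\}.$$

Unless stated otherwise, $S_0=0$. The first $2k-1$ variables then have loss $S_{2k-1}-t$, and the first $2k$ have loss $-S_{2k}$.

**Lemma 4.** *For fixed $\theta\ge0$, we have $\widetilde{\mathbb E}[e^{\theta S_r};\Omega_r]\le C_\theta\kappa^r$ uniformly in $r\ge1$ and $S_0\ge0$. For $S_0=0$, fixed $\delta>0$ and large $r$, we have $\widetilde{\mathbb P}(\Omega_r,\ \delta\le S_r\le2\delta)\ge c\kappa^r$.*

*Proof.* On $\Omega_r$, the density of $S_r$ is $K_t^{r-1}h$, where $h=\varphi(S_0+\cdot-t)$ has norm at most one. For $r\ge2$, Cauchy–Schwarz bounds this density at $x$ by

$$\|\varphi(x+\cdot-t)\|_2\,\kappa^{r-2}\le Ce^{-x^2/4}\kappa^r.$$

For $r=1$, use $S_1\le\zeta_1+t$. The second claim holds because $(K_t/\kappa)^r$ converges to the projection on the positive eigenfunction. □

We take $C_\theta\ge1$, so the first bound also covers $r=0$ when $S_0=0$.

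**Lemma 5.** *For $0<t<\tau$ there is $\epsilon>0$ such that, for every sufficiently large fixed $\theta$,*

$$\mathbb E\log\sum_\pi e^{-(s+\theta)A(\pi)+\epsilon|\pi|}=O(d(t)).$$

*Proof.* By (2), we can choose $\epsilon$ so that $\Lambda=ne^{-s^2+\epsilon}$ satisfies $\Lambda\kappa^2\le1-c$ for large $n$. Call a path with $k$ vertices a *defect* if $\Omega_{2k-2}$ holds and $S_{2k-1}<0$. Its loss is below $-t$. By (4) and Lemma 4, the total number $T$ of defects satisfies

$$\mathbb ET\le\sum_{k\ge1}n^ke^{-(k-1/2)s^2-ts}\,C_0\kappa^{2k-2}=O(d(t)).$$

Run the walk around a cycle $\omega$, starting at its smallest vertex. At the first $k$ with $S_{2k-1}<0$ or $S_{2k}<0$, cut off a block of $k$ vertices and their outgoing arcs. Then restart the walk from zero. This splits $\omega$ into blocks and a possibly empty remainder on which the walk survives.

A block is *defective* if $S_{2k-1}<0$. Let $T(\omega)$ count the defective blocks. For $\nu\in(0,1)$, give $\omega$ the weight

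$$W(\omega)=e^{-(s+\theta)A(\omega)+\epsilon|\omega|}\,\nu^{T(\omega)}.$$

A permutation has at most $T$ defective blocks. The sum in the lemma is therefore at most

$$\nu^{-T}\prod_\omega(1+W(\omega))\le\nu^{-T}\exp\sum_\omega W(\omega).$$

It remains to show that $\mathbb E\sum_\omega W(\omega)=O(1)$. Apply (4) and sum over the choices of vertices. The expectation then factorizes over pieces of given lengths. A piece with $k$ vertices contributes $\Lambda^k$ times the following factor:

- at most $\widetilde{\mathbb E}[e^{\theta S_{2k}};\Omega_{2k-1},S_{2k}<0]\le C_0\kappa^{2k-1}/\theta$ for a nondefective block, because the conditional density of $S_{2k}$ is at most one;
- at most $\nu\,\widetilde{\mathbb E}[e^{\theta S_{2k}};\Omega_{2k-2}]\le\nu e^{\theta^2}C_\theta\kappa^{2k-2}$ for a defective block;
- at most $C_\theta\kappa^{2k}$ for the remainder.

Take $\theta$ large and then $\nu$ small. The block contributions, summed over $k\ge1$, are then at most $1/2$. The remainder contributions sum to $O(1)$. Summing over the number of blocks completes the proof. □

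**Lemma 6.** *For $t>\tau$ there are $c,C>0$ such that, for large $n$,*

$$\mathbb E\max\{-A(\pi):|\pi|\le Cd(t)\log n\}\ge c\,d(t).$$

*Proof.* Choose $t'\in(\tau,t)$ and put $\delta=(t-t')/7$. We use the walk with parameter $t'$, so now $\kappa=\kappa(t')$. Then $\Theta=ne^{-s^2}\kappa^2\ge1+c$. Choose $\ell=O(\log n)$ with $\Theta^\ell\ge n$.

Call a rooted $\ell$-cycle *good* if $\Omega_{2\ell}$ holds and $S_{2\ell}\in[\delta,2\delta]$. Its loss lies in $[-2\delta,-\delta]$. By (4) and Lemma 4, the expected number of good rooted cycles is

$$M_1\ge ce^{-2\delta s}\Theta^\ell.$$

Every subpath of a good cycle has loss at least $-t'-2\delta$. Indeed, the subpath from position $i$ to position $j$ has loss $S_{2j-1}-t'+S_{2i-2}$, with an extra term $-S_{2\ell}$ when $j<i$.

Let $M_2$ be the expected number of ordered pairs of distinct good rooted cycles with a common vertex. Pairs that differ only in the root contribute at most $\ell M_1$. Any other pair intersects in $p\ge1$ disjoint paths, with $k_1,\dots,k_p\ge1$ vertices. Put $k=\sum k_i$. There are at most $\ell^{2p}n^{2\ell-k}$ pairs with these lengths.

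The union carries $4\ell-2k+p$ variables. Its loss is the sum of the two cycle losses minus the losses of the shared paths. When both cycles are good, the density (4) is thus at most

$$e^{-(2\ell-k)s^2}\big(e^{-s^2/2+(t'+2\delta)s}\big)^p.$$

Under $\widetilde{\mathbb P}$, the first cycle is good with probability at most $C_0\kappa^{2\ell}$. Condition on its variables. The other $2\ell-2k+p$ variables form at most $p+1$ runs along the second cycle. In each run the walk must start at a nonnegative value and survive. By Lemma 4, this has probability at most $C_0^{p+1}\kappa^{2\ell-2k+p}$. Therefore

$$M_2\le\ell M_1+C\Theta^{2\ell}\sum_{p\ge1}\Big(\frac{C\ell^2}{d(t'+2\delta)}\sum_{j\ge1}\Theta^{-j}\Big)^p.$$

It follows that $M_2/M_1^2=O(\ell^2/d(t'+6\delta))=o(1/d(t))$.

Keep each good rooted cycle independently with probability $d(t)/M_1$. Vertex-disjoint cycles are independent, so the number kept has mean $d(t)$ and variance $O(d(t))$. The expected number of intersecting kept pairs is $o(d(t))$. With probability tending to one, we can therefore select $\lceil d(t)/2\rceil$ disjoint good cycles. Their union has $-A\ge\delta d(t)/2$. The maximum in the lemma is always nonnegative, so the claim follows. □

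## 4. Proof of Theorem 1: Gaussian Weights

### 4.1. Regular systems

We treat the three problems together. Call $\pi$ *near* if $z(\pi)\le(\log n)^{-2/3}$, and *far* otherwise. For permutations $\pi_1,\pi_2,\pi_3$, write $q_{12}=q(\pi_1^{-1}\pi_2)$. Let $q_{123}$ be the square of the fraction of points on which all three agree.

A *regular system* is a family of unit vectors $v(\pi)\in\mathbb R^E$, with $E$ finite and $v(\pi)\cdot v(\pi')=\varrho(\pi^{-1}\pi')$, for which the following hold uniformly:

- **(R1)** $\|v(\pi)\|_\infty=\widetilde O(1/n)$.
- **(R2)** $|\varrho-q|\le\varepsilon_n(1-q)$, where $\varepsilon_n=\widetilde O(n^{-1/2})$.
- **(R3)** $\sum_{\pi\text{ far}}m^{-(1-\varrho(\pi))/(1+\varrho(\pi))}\le e^{\widetilde O(1)}$.
- **(R4)** $\sum_{a\in E}v_a(\pi_1)v_a(\pi_2)v_a(\pi_3)=\chi_0N^{-1/2}q_{123}+\widetilde O(n^{-3/2})$ for a constant $\chi_0$.

At most $m/k!$ permutations have exactly $k$ fixed points. Appendix A shows that for far permutations, with $z=1-k/n$ and $q=(k/n)^2$,

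$$\frac m{k!}\,m^{-(1-q)/(1+q)}\le Ce^{-kz}.\tag{5}$$

It also shows that our three problems yield regular systems.

Let $w$ have i.i.d. sub-Gaussian entries with mean zero, variance one and third moment $\chi_w$. Define

$$H(\pi)=w\cdot v(\pi),\qquad Z(\lambda)=\sum_\pi e^{\lambda H(\pi)},\qquad F_w(\lambda)=\mathbb E\log Z(\lambda).$$

The REM value is $F_0(\lambda)=f(\lambda/u_0)\log m$. In this section $w$ is Gaussian, and we write $F_g$ for its free energy.

**Proposition 7.** *For a regular system, $F_0-F_g$ is nonnegative, and it is*

- *(a) $\widetilde O(1)$ for $0\le\lambda\le u_0+1$;*
- *(b) $O(d(t))$ for $0\le\lambda\le Cu_0$ and each fixed $t\in(0,\tau)$;*
- *(c) at least $c\,d(t)/\log n$ for large $n$, for $\lambda/u_0$ in a compact subset of $(1,\infty)$ and each fixed $t>\tau$.*

We use the Sudakov–Fernique comparison in the following form (see the proof in Chatterjee, 2005). Suppose Gaussian vectors $X,Y$ have equal means and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$. Then $\mathbb E\log\sum e^{X_i}\le\mathbb E\log\sum e^{Y_i}$ and $\mathbb E\max X_i\le\mathbb E\max Y_i$.

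### 4.2. The lower bound on the error

Let $t>\tau$, and let $J=Cd(t)\log n\le\sqrt n$ be as in Lemma 6. Put

$$\Gamma=\sqrt{n/2}\,\max_{|\pi|\le J}\big[H(\pi)-H(\mathrm{id})-u_0(1-\varrho(\pi))\big]\ge0.$$

For $|\pi|\le2J$, condition (R2) gives $n(1-\varrho(\pi))=2|\pi|(1\pm\varepsilon)$ with $\varepsilon=\widetilde O(n^{-1/2})$. Also $\operatorname{Var}(L(\pi)-L(\pi'))=2|\pi^{-1}\pi'|$.

We compare the field in $\Gamma$ with $-\sqrt{1-\varepsilon}\,A(\pi)$, where $s=u_0(1+\varepsilon)/\sqrt{2n(1-\varepsilon)}$. By (3), the latter field has smaller means and smaller increment variances. Stirling's formula gives $s^2=\log n-1+o(1)$, so Lemma 6 yields $\mathbb E\Gamma\ge cd(t)$. Each variable in the maximum has variance at most $3J$. By Gaussian concentration,

$$\mathbb P(\Gamma\le cd(t)/2)\le e^{-c'd(t)/\log n}.\tag{6}$$

For $\lambda=bu_0$ with $b\ge1$,

$$Z(\lambda)^{1/b}=\sum_\pi e^{u_0H(\pi)}\Big(\frac{e^{\lambda H(\pi)}}{Z(\lambda)}\Big)^{1-1/b}\le\sum_\pi e^{u_0H(\pi)}e^{-(b-1)u_0(\max H-H(\pi))}.$$

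All summands have the same expectation. Tilting by $e^{u_0H(\mathrm{id})}$ contributes a factor $m$ and shifts $H$ by $u_0\varrho$. Since $u_0\sqrt{2/n}\ge1$, Jensen's inequality gives

$$F_g(\lambda)\le b\log\mathbb EZ(\lambda)^{1/b}\le2b\log m+b\log\mathbb Ee^{-(b-1)\Gamma}.$$

Together with (6), this proves (c). It also gives $F_g\le F_0$ for $b\ge1$. For $b\le1$, use $F_g\le\log\mathbb EZ$.

### 4.3. The neighborhood of a good solution

The field $H^\perp(\pi)=H(\pi)-\varrho(\pi)H(\mathrm{id})$ is independent of $H(\mathrm{id})$.

**Lemma 8.** *Let $0<t<\tau$ and $u\in\{u_0-1,u_0\}$. There are a constant $\epsilon\in(0,1)$ and a sequence $\lambda_1\sim u_0/2$ such that*

$$\mathbb E\log\sum_{\pi\text{ near}}\exp\Big(\lambda_1\big[H^\perp(\pi)-u(1-\varrho(\pi))\big]+\epsilon|\pi|\Big)=O(d(t)).$$

*Proof.* Choose $\epsilon$ and $\theta$ so that Lemma 5 holds with $2\epsilon$, both for $\theta$ and for $\theta+1$. Set

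$$s=\frac{u(1-\varepsilon_n)}{\sqrt{2n(1+\varepsilon_n)}},\qquad r=s+\theta+1,\qquad\lambda_1=r\sqrt{\frac n{2(1+\varepsilon_n)}}.$$

Again $ne^{-s^2}\to e$. Let $G$ be a centered Gaussian field with covariance $q(\pi^{-1}\pi')$. The increments of $H^\perp$ have smaller variances than those of $H$, and hence than those of $\sqrt{1+\varepsilon_n}\,G$. By comparison and (R2), we may replace the exponent by

$$r\big[\sqrt{n/2}\,(G(\pi)-G(\mathrm{id}))-sn(1-q)\big]+\epsilon|\pi|.\tag{7}$$

Subtracting $G(\mathrm{id})$ does not change the expected logarithm.

Realize $G(\pi)$ as a standard Gaussian linear form evaluated at $P_\pi\otimes P_\pi$, where $P_\pi$ is the permutation matrix divided by $\sqrt n$. Write $P_\pi=(1-z)P_{\mathrm{id}}+P_\pi^\perp$, where $P_\pi^\perp$ is orthogonal to $P_{\mathrm{id}}$ and has squared norm $1-q$. Expanding the tensor square gives, in law,

$$\sqrt{n/2}\,(G(\pi)-G(\mathrm{id}))=(1-z)(L(\pi)-L(\mathrm{id}))+\xi(\pi)+\big[z(1-z)L(\mathrm{id})-(1-q)\sqrt{n/2}\,g_0\big].$$

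Here $L$, the centered Gaussian field $\xi$ and the standard normal $g_0$ are independent. Moreover $\operatorname{Var}\xi(\pi)=n(1-q)^2/2\le2z|\pi|$.

Put $\Xi=|L(\mathrm{id})|/\sqrt n+2|g_0|$. The last bracket contributes to (7) at most

$$rz\sqrt n\,\Xi\le r|\pi|n^{-1/4}+r\sqrt n\,(\Xi-n^{1/4})_+.$$

The first term is $o(|\pi|)$. The second does not depend on $\pi$ and has expectation $o(1)$.

Now move the expectation over $\xi$ inside the logarithm, by Jensen's inequality. Using (3) and $n(1-q)=(2-z)|\pi|$, the exponent becomes at most

$$-r(1-z)A(\pi)+r(r-s)z|\pi|+(\epsilon+o(1))|\pi|.$$

For near $\pi$ we have $rz\to0$ uniformly. Hence the middle term is $o(|\pi|)$, and $r(1-z)\in[s+\theta,s+\theta+1]$. Our sum is thus at most the total of the two sums of Lemma 5 with parameters $\theta$ and $\theta+1$. Each of these is at least one, so the logarithm of their total is at most $\log2$ plus the sum of their logarithms. □

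### 4.4. The upper bound on the error

Gaussian concentration controls $\log Z$ only to within $\sqrt{n\log n}$, which exceeds $d(t)$. We use instead a consequence of Ehrhard's (1983) inequality: if $\Psi$ is a convex function of a Gaussian vector, then $y\mapsto\Phi^{-1}(\mathbb P(\Psi\le y))$ is concave. Its use for lower tails follows Paouris and Valettas (2018).

**Lemma 9.** *Let $\Psi$ be such a function, with $\mathbb P(\Psi>y)\le e^{-y}$ for all $y\ge0$. If $\mathbb P(\Psi>-B)\ge e^{-B}$ for some $B\ge18$, then $\mathbb E\Psi\ge-8B$.*

*Proof.* We may assume that $\Psi$ is nonconstant and $\mathbb P(\Psi\le-B)>0$. By the Gaussian tail bounds, the concave function above is at most $\sqrt{2B}$ at $-B$ and at least $2\sqrt{2B}$ at $5B$. Extrapolating to the left gives $\mathbb P(\Psi\le-7B-y)\le\Phi(-y/\sqrt{18B})$ for $y\ge0$. Integrate over $y$. □

Let $t$ and $u$ be as in Lemma 8. Put

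$$Y=\#\{\pi:H(\pi)\ge u\},\qquad h=\log m-u^2/2,\qquad\mathbb P^*=\mathbb P(\,\cdot\mid H(\mathrm{id})\ge u).$$

Then $\mathbb EY\asymp e^h/u$. Split $Y=Y_{\rm near}+Y_{\rm far}$.

Under $\mathbb P^*$, every $\pi$ counted by $Y$ satisfies $H^\perp(\pi)-u(1-\varrho)\ge-(H(\mathrm{id})-u)$. Since $\mathbb E^*(H(\mathrm{id})-u)\le1/u$, Lemma 8 gives $\mathbb E^*\log Y_{\rm near}=O(d(t))$. Note that $Y_{\rm near}\ge1$ under $\mathbb P^*$.

For the far part, use $\mathbb P(H(\pi)+H(\mathrm{id})\ge2u)\le e^{-u^2/(1+\varrho)}$. By (R3) and $\varrho\ge-\varepsilon_n$,

$$\mathbb E^*Y_{\rm far}\le Cu\sum_{\pi\text{ far}}\exp\Big(-\frac{u^2}2\cdot\frac{1-\varrho}{1+\varrho}\Big)\le e^{h+\widetilde O(1)}.$$

Markov's inequality now gives $\mathbb P^*(Y\le y_0)\ge1/2$, where $\log y_0=\max(h,Cd(t))+\widetilde O(1)$.

By symmetry, the law of $Y$ under $\mathbb P^*$ is its size-biased law. Thus $\mathbb P^*(Y<\mathbb EY/4)\le1/4$, and

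$$\mathbb P(Y\ge\mathbb EY/4)\ge\mathbb EY\cdot\mathbb E^*\big[Y^{-1};\ \mathbb EY/4\le Y\le y_0\big]\ge\frac{\mathbb EY}{4y_0}.\tag{8}$$

First take $u=u_0-1$, so that $h=u_0-\frac12\gg d(t)$, and let $\lambda=u_0+1$. By (8), with probability at least $e^{-\widetilde O(1)}$,

$$\log Z(\lambda)\ge\lambda u+\log(\mathbb EY/4)=\log\mathbb EZ(\lambda)-O(\log n).$$

The convex function $\Psi=\log Z-\log\mathbb EZ$ has the upper tail required in Lemma 9, by Markov's inequality. Hence $\log\mathbb EZ-F_g=\widetilde O(1)$ at this $\lambda$. This difference is nondecreasing in $\lambda$: Gaussian integration by parts shows that its derivative is $\lambda\mathbb E\|\langle v\rangle\|^2$, where $\langle\cdot\rangle$ is the Gibbs average. Since $F_0\le\log\mathbb EZ$, part (a) follows.

Next take $u=u_0$. Then (8) gives $\mathbb P(\max H\ge u_0)\ge e^{-Cd(t)}$. A union bound gives the required upper tail for $\Psi=u_0(\max H-u_0)$. By Lemma 9,

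$$F_g(\lambda)\ge\lambda\,\mathbb E\max H\ge\lambda u_0-C(\lambda/u_0)d(t).$$

Together with (a), this proves (b) and completes the proof of Proposition 7. □

## 5. Proof of Theorem 1: General Weights

Replacing the weights by Gaussians can change the free energy by order $\sqrt n\log^{3/2}n$, which exceeds the term we seek. We therefore compute this change with a polynomially small relative error.

**Proposition 10.** *For a regular system, uniformly for $0\le\lambda\le Cu_0$,*

$$F_w(\lambda)=F_g(\lambda)+\frac{\chi_0\chi_w}{6\sqrt N}\,\lambda\min(\lambda,u_0)^2+\widetilde O(n^{5/12}).$$

We use Lindeberg's method, as Carmona and Hu (2006) did for spin glasses. Let each weight independently have the given law with probability $\vartheta$, and be standard normal otherwise. All estimates below concern this mixture and are uniform in $\vartheta\in[0,1]$.

**Lemma 11.** *Let $\Psi(w)=\log\sum_\alpha\exp(\lambda\,w\cdot v^\alpha+h_\alpha)$ be a finite sum, with $0\le\lambda\le n^{2/3}$, $\|v^\alpha\|_2=O(1)$ and $\|v^\alpha\|_\infty=\widetilde O(1/n)$. Let $\langle\cdot\rangle$ average over independent samples $v^1,v^2,v^3$ from its Gibbs measure. Then*

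$$\frac d{d\vartheta}\mathbb E\Psi=\frac{\chi_w\lambda^3}6\sum_a\mathbb E\big\langle(v_a-\langle v_a\rangle)^3\big\rangle+\widetilde O(\lambda^4/n^2)=\widetilde O(\lambda^3/n).\tag{9}$$

*For a deterministic function $\psi$ of the first two samples with $|\psi|\le2$,*

$$\mathbb E\langle(w\cdot v^1)\psi\rangle=\lambda\,\mathbb E\langle\psi\;v^1\cdot(v^1+v^2-2v^3)\rangle+\widetilde O(\lambda^2/n).\tag{10}$$

*Proof.* The derivative in (9) is the sum over $a$ of the change in $\mathbb E\Psi$ when $w_a$ is switched from the normal law to the given law. Expand in $w_a$ around zero. The first two moments agree, and

$$\partial_a^3\Psi=\lambda^3\langle(v_a-\langle v_a\rangle)^3\rangle,\qquad|\partial_a^4\Psi|\le C\lambda^4\langle v_a^4\rangle.$$

Changing $w_a$ by $y$ multiplies each Gibbs probability by a factor between $e^{-|y|}$ and $e^{|y|}$, for large $n$. Since the weights are sub-Gaussian, the expected Taylor remainder is $O(\lambda^4\mathbb E\langle v_a^4\rangle)$. The same bound covers evaluating the third derivative at $w_a$ instead of zero. Summing with $\sum_a|v_a|^k=\widetilde O(n^{2-k})$ gives (9).

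For (10), let $G_a=\langle v_a^1\psi\rangle$. Hölder's inequality gives $|\partial_a^2G_a|\le C\lambda^2\langle|v_a|^3\rangle$. The same expansion yields $\mathbb Ew_aG_a=\mathbb E\partial_aG_a+O(\lambda^2\mathbb E\langle|v_a|^3\rangle)$. Now sum over $a$. □

*Proof of Proposition 10.* By (9), we may assume $\lambda\ge n^{0.45}$. Put $u=\min(\lambda,u_0)=F_0'(\lambda)$ and $x=u/\lambda$.

*Step 1: the energy concentrates.* By (9) and Proposition 7, $\mathbb E\log Z=F_0+\widetilde O(\sqrt n)$. Expanding the moment generating function of a weight and using (R1) gives

$$\mathbb EZ^x\le\sum_\pi\mathbb Ee^{uH(\pi)}=e^{xF_0+\widetilde O(\sqrt n)}.$$

So $\mathbb E(\log Z-F_0)_+=\widetilde O(\sqrt n)$, and therefore $\mathbb E|\log Z-F_0|=\widetilde O(\sqrt n)$. This holds at every positive inverse temperature that is $O(u_0)$.

Take $y=n^{1/4}$. Since $F_0'$ is 1-Lipschitz, both variables

$$\log\langle e^{\pm y(H-u)}\rangle=\log Z(\lambda\pm y)-\log Z(\lambda)\mp yu$$

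have $L^1$ norm $\widetilde O(\sqrt n)$. By Jensen's inequality, $y\langle|H-u|\rangle$ is at most $\log2$ plus the larger of them. Thus

$$\mathbb E\langle|H-u|\rangle=\widetilde O(n^{1/4}).\tag{11}$$

*Step 2: two overlap identities.* Apply (10) with $\psi=1$ and with $\psi=1-q_{12}$. By (11) and (R2),

$$\mathbb E\langle1-q_{12}\rangle=x+\widetilde O(n^{-1/5}),\qquad\mathbb E\langle(1-q_{12})(1+q_{12}-2q_{13})\rangle=x^2+\widetilde O(n^{-1/5}).\tag{12}$$

This is a quantitative form of the argument of Ghirlanda and Guerra (1998).

*Step 3: overlaps are close to zero or one.* We claim that

$$\mathbb E\langle q_{12}(1-q_{12})\rangle=\widetilde O(n^{-1/12}).\tag{13}$$

For $\lambda\le u_0$ this follows from (12), so let $\lambda>u_0$. Take $\epsilon$ from Lemma 8 with $t=1$ and $u=u_0$. With $\varrho$ and $q$ evaluated at $\pi^{-1}\pi'$, define

$$U(\pi,\pi')=H(\pi')-\varrho H(\pi)-u_0(1-\varrho)+\frac{\epsilon nq(1-q)}{2u_0},\qquad U^*(\pi)=\max_{\pi'}U(\pi,\pi').$$

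Suppose first that the weights are Gaussian. We show that $\mathbb EU^*(\mathrm{id})=\widetilde O(1)$. If $\pi'$ has $k$ fixed points, then $nq(1-q)/2\le kz\le|\pi'|$. The maximum over near $\pi'$ is nonnegative, and by Lemma 8 its mean is $O(1)$. For far $\pi'$, condition (R2) gives

$$\mathbb E\exp\Big(\frac{u_0}{1+q}U(\mathrm{id},\pi')\Big)\le m^{-(1-q)/(1+q)}e^{kz+\widetilde O(\sqrt n)}.$$

By (5), these bounds sum to at most $e^{\widetilde O(\sqrt n)}$. Since $u_0/(1+q)\ge u_0/2$, Jensen's inequality shows that the positive part of the far maximum has mean $\widetilde O(1)$.

The variable $U^*(\pi)$ is independent of $H(\pi)$ and is 1-Lipschitz in $w$. For $\delta=n^{-1/12}$, Gaussian concentration gives

$$\log\mathbb Ee^{u_0(H(\pi)+\delta U^*(\pi))}\le u_0^2(1+\delta^2)/2+u_0\delta\,\mathbb EU^*(\mathrm{id}).$$

Summing the exponential moments over $\pi$ and applying Jensen's inequality, we obtain

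$$\mathbb E\max_{\pi,\pi'}\big[H(\pi)+\delta U(\pi,\pi')\big]\le u_0+\widetilde O(n^{1/3}).\tag{14}$$

This is a maximum of $m^2$ affine functions of $w$. Replace it by the soft maximum at inverse temperature $n^{2/3}$, and apply (9). Each step costs $\widetilde O(n^{1/3})$, so (14) holds for every $\vartheta$.

Now bound the maximum from below by the average over two Gibbs samples. By (11),

$$\frac{\delta\epsilon n}{2u_0}\,\mathbb E\langle q_{12}(1-q_{12})\rangle=\widetilde O(n^{1/3}),$$

which is (13).

*Step 4: the third cumulant.* By (R4),

$$\sum_a\big\langle(v_a-\langle v_a\rangle)^3\big\rangle=\frac{\chi_0}{\sqrt N}\langle1-3q_{12}+2q_{123}\rangle+\widetilde O(n^{-3/2}).$$

The numbers $q_{12}$, $q_{13}$ and $q_{123}$ are the densities of two subsets of $\{1,\dots,n\}^2$ and of their intersection. Hence $|q_{123}-q_{12}q_{13}|\le q_{12}(1-q_{12})$. Also

$$\langle1-3q_{12}+2q_{12}q_{13}\rangle=\langle(1-q_{12})(1+q_{12}-2q_{13})\rangle-\langle q_{12}(1-q_{12})\rangle.$$

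By (12) and (13), $\mathbb E\langle1-3q_{12}+2q_{123}\rangle=x^2+\widetilde O(n^{-1/12})$. Insert this in (9) and integrate over $\vartheta$. □

*Proof of Theorem 1.* For Lawler's QAP, take $w=-(Q-\mu)/\sigma$. Let $v(\pi)$ be $1/n$ times the indicator of the entries used by $\pi$. Then $\phi_n(b)=F_w(bu_0)$, $\chi_0=1$ and $\chi_w=-\chi$. Apply Propositions 7 and 10, and let $t$ approach $\tau$ from each side.

For the other two problems, let $E$ be the set of the $N$ ordered or unordered pairs. Let $\bar V,\bar D$ be the standardized arrays. Up to a centered term that does not depend on $\pi$,

$$R(\pi)=\mu N+\sigma\sum_{a\in E}\bar V_{\pi^{-1}a}\bar D_a.$$

Condition on $V$, and take $w=-\bar D$ and $v_a(\pi)=\bar V_{\pi^{-1}a}/\|\bar V\|$. By Appendix A, with probability $1-O(n^{-10})$ this system is regular with $\chi_0=\chi_V$, and $\|\bar V\|^2=N+\widetilde O(n)$.

The effective inverse temperature is then $\lambda=bu_0\|\bar V\|/\sqrt N=bu_0+\widetilde O(n^{-1/2})$. This shift changes the main terms by $\widetilde O(1)$, so both propositions apply as before. The centered conditional free energy has $L^2$ norm $O(n^2)$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$. □

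## 6. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $M=u_0(\mu N-\mathbb E\min R)/(\sigma\sqrt N)$. We have $\phi_n'\le M$ and

$$bM\le\phi_n(b)\le bM+\log m.\tag{15}$$

Hence $\phi_n(3)-\phi_n(2)\le M\le\phi_n(2)/2$. By (1),

$$\frac{\Delta_n(2)}2\le u_0^2-\frac{\chi u_0^3}{6\sqrt N}-M\le\Delta_n(3)-\Delta_n(2).$$

Multiply by $\sigma\sqrt N/u_0$ and apply Theorem 1.

For graphs, use the symmetric QAP with $V$ and $-D$ equal to the two adjacency matrices. Then $\mu=-p^2$, $\sigma=p(1-p)$ and $\sigma\chi=-(1-2p)^2$. □

*Proof of Theorem 3.* The expected log-posterior agreement equals

$$\log m+\phi_n^{Q'+Q''}(b_2)-2\phi_n^{Q'}(b_1),\qquad b_1=\widehat\beta\sigma\sqrt{(1+\gamma^2)/2},\quad b_2=\widehat\beta\sigma\sqrt{2+\gamma^2}.$$

The ratio $b_2/b_1$ is a constant below two. By (15) and Theorem 2, the agreement is negative for all $\widehat\beta$ above a fixed constant.

By Theorem 1 and convexity of each $\phi_n$, the agreement divided by $\log m$ converges locally uniformly to $\eta=1+f(b_2)-2f(b_1)$. This function has a unique maximum, equal to $1/(1+\gamma^2)$. It is attained at $b_2=b_*>1$ and $b_1=\sqrt{b_*/2}<1$. We may therefore restrict $\widehat\beta$ to a small fixed neighborhood of that point.

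There Theorem 1 applies uniformly, $\eta$ is a strictly concave parabola, and the skewness terms have derivative $O(u_0^3/n)$. Moving $\widehat\beta$ away from the vertex improves the explicit terms by at most $O(u_0^6/(n^2\log m))=O(\log^2n)$. Evaluating (1) at the vertex gives the result. □

## 7. Remarks and Future Work

Our results concern expectations. The optimum of an individual instance may fluctuate by more than the last term of Theorem 2. We have also not identified the factor $e^{o(\sqrt{\log n})}$ in that term. Doing so would require Lemmas 5 and 6 with $t$ tending to $\tau$.

The entry laws are fixed throughout. It remains open how the expansion for $G(n,p)$ changes when $p$ decays polynomially in $n$, since higher cumulants then compete with the universal term.

## Appendix A. Regularity of the Three Problems

*Proof of (5).* The case $k=0$ is immediate. Otherwise put $y=k/n$. The logarithm of the left side of (5) is

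$$\frac{2q}{1+q}\log m-\log k!\le k\Big(\log\frac1y-\frac{z^2}{1+y^2}(\log n-1)\Big).$$

Here we used $\frac{2q}{1+q}=y\big(1-\frac{z^2}{1+y^2}\big)$ and the fact that $(k!)^{1/k}/k$ decreases.

If $y\ge1/2$, then $\log(1/y)\le2z$ and $z\log n\to\infty$, so the bound is at most $-kz$. If $n^{-1/10}\le y\le1/2$, it is at most $k(\frac1{10}\log n-\frac15(\log n-1))\le-k$. If $y\le n^{-1/10}$, then $2q\log m\le k$, and the left side of (5) is at most $e^k/k!\le Ce^{-k}$. □

*Lawler QAP.* We have $\varrho=q$. Conditions (R1), (R2) and (R4) are immediate, and (R3) follows from (5).

*Koopmans–Beckmann and symmetric QAP.* Replace by zero every entry of $\bar V$ whose modulus exceeds $\log n$, and call the result $X$. Then $X=\bar V$ except with probability $e^{-c\log^2n}$. The first three moments change by at most $e^{-c\log^2n}$, which is absorbed in the errors below.

A permutation moves $N(1-q)(1+O(1/n))=O(n|\pi|)$ elements of $E$. Three permutations agree on $Nq_{123}+O(n)$ elements of $E$.

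We use the bounded differences inequality (McDiarmid, 1989). If $G$ depends on $M$ independent variables, each of which can change it by at most $B$, then $\mathbb Ee^{y(G-\mathbb EG)}\le e^{y^2MB^2/8}$. Each of the following sums has $B=\widetilde O(1)$, and we obtain

$$\|X\|^2=N+\widetilde O(n),$$

$$\sum_a(X_a-X_{\pi a})^2=2N(1-q(\pi))+\widetilde O(|\pi|\sqrt n),$$

$$\sum_aX_{\pi_1^{-1}a}X_{\pi_2^{-1}a}X_{\pi_3^{-1}a}=\chi_VNq_{123}+\widetilde O(n^{3/2}).$$

The failure probabilities are at most $n^{-11}$, $n^{-12|\pi|}$ and $m^{-4}$, respectively. At most $n^j$ permutations move $j$ points. A union bound therefore gives (R1), (R2) and (R4), with deterministic constants.

Finally, put $\xi_\pi=\sum_aX_aX_{\pi a}-Nq(\pi)$, which has mean $O(n)$. On the events above, $|\varrho-q|\le2|\xi_\pi|/N+\widetilde O(1/n)$. The map $y\mapsto(1-y)/(1+y)$ is 3-Lipschitz on $[-\varepsilon_n,1]$. Hence

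$$m^{-(1-\varrho)/(1+\varrho)}\le m^{-(1-q)/(1+q)}\,m^{6|\xi_\pi|/N}\,e^{\widetilde O(1)}.$$

The bounded differences inequality gives $\mathbb E\,m^{6|\xi_\pi|/N}\le e^{\widetilde O(1)}$. Sum over far $\pi$ using (5), and apply Markov's inequality. This proves (R3) outside a further event of probability $n^{-11}$. □
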